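# How Well Can the Goemans-Williamson Relaxation Be Rounded in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karloff proved that random-hyperplane rounding of the Goemans-Williamson relaxation of MAX CUT has performance ratio exactly $\alpha=0.87856\ldots$, whichever valid linear constraints are added. We prove that, unless NP = RP, no randomized polynomial-time rounding procedure does better. As in Karloff's theorem, the procedure receives one optimal solution, which it does not get to choose. We show that beating $\alpha$ by a constant is NP-hard on simple unweighted graphs, even when the relaxation is exact and the input includes an optimal solution that is a convex combination of maximum cuts. This remains true if the input includes all moments, up to any fixed order, of that distribution on maximum cuts.

## 1 Introduction

Fix a relaxation of MAX CUT. A *rounding procedure* receives a graph $G$ and an optimal solution $Y$ of the relaxation, and returns a cut of (random) weight $R(G,Y)$. Its *performance ratio* is
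$$\inf \frac{E[R(G,Y)]}{OPT(G)},$$
where the infimum is over graphs with $OPT(G)>0$ and over their optimal solutions $Y$.

Goemans and Williamson [GW] rounded a semidefinite relaxation with a random hyperplane and obtained a ratio of at least
$$\alpha=\min_{-1\le\rho<1}\frac{2\arccos\rho}{\pi(1-\rho)}.$$
Karloff [K] proved that the ratio is exactly $\alpha$, and that it stays $\alpha$ when any family of valid linear constraints is added. His graphs have an optimal solution that is an average of maximum cuts, and no valid constraint can remove such a solution. Alon, Sudakov and Zwick [AS, ASZ] extended the construction to other relative sizes of the maximum cut. Feige and Schechtman [FS] showed that choosing the best hyperplane does not help, even in the presence of valid constraints.

These theorems concern particular ways of rounding. For arbitrary algorithms, beating $\alpha$ was shown to be hard under the Unique Games Conjecture [KKMO, MOO]. In 2026 OpenAI proved that conjecture [O1], and also gave a direct proof that beating $\alpha$ is NP-hard [O2].

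Hardness of approximation does not settle Karloff's question for general rounding procedures. With all valid constraints, the relaxation is itself NP-hard to solve, and the procedure is handed its solution for free. That solution gives, for every pair of vertices, the exact probability that a certain random maximum cut separates them. The reductions just cited do not supply this information. Could an efficient procedure make use of it?

We prove that it cannot. **Unless NP = RP, for every family of valid constraints, no randomized polynomial-time rounding procedure has performance ratio above $\alpha$** (Theorem 8). Like Karloff's, our graphs are simple and unweighted, their semidefinite bound equals their maximum cut, and the solution to be rounded is a convex combination of maximum cuts. The assumption is necessary, since if NP = RP a procedure can ignore $Y$ and find a maximum cut.

The result also holds when the procedure receives all moments, up to any fixed order, of the distribution on maximum cuts. Procedures of this kind are the "combining algorithms" of Barak, Kelner and Steurer [BKS]. For the exact problem, Bhardwaj [B] showed that recognizing whether the relaxation is exact is NP-complete, even given an optimal primal-dual pair.

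Two features of the model matter. The solver may return any optimal solution, and it is called only once. The first feature is shared with [K] and cannot be dropped, because with all valid constraints a maximum cut is itself an optimal solution.

### 1.1 A Summary of the Relaxation and the Reduction

A cut is a vector $x\in\{\pm1\}^n$. For edge weights $w_{ij}\ge0$, program (SD) is
$$\max\ z(Y)=\sum_{i<j}w_{ij}\frac{1-y_{ij}}2$$
over symmetric positive semidefinite matrices $Y$ with unit diagonal. Its optimal value is $z^*(G)$. The vectors used in hyperplane rounding are obtained by factoring $Y$.

A linear constraint on $Y$ is *valid* if $xx^T$ satisfies it for every cut $x$. The *moments of order at most $d$* of a random cut are the numbers $y_S=E\prod_{i\in S}x_i$ with $|S|\le d$. The matrix $E[xx^T]$ satisfies every valid constraint.

We use weak duality in the following form. If the quadratic form $\sum_{i<j}w_{ij}x_ix_j+\sum_i\gamma_ix_i^2$ is positive semidefinite, then every feasible $Y$ satisfies
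$$z(Y)\le\frac12\Big(\sum_{i<j}w_{ij}+\sum_i\gamma_i\Big).\tag{1}$$
Any cut at which the form vanishes attains this bound.

Our formulas are in conjunctive normal form, with three distinct variables in each clause. Call a formula *far* if every assignment falsifies at least a tenth of its clauses. Håstad [H] gave a polynomial-time map that takes satisfiable formulas to satisfiable ones and unsatisfiable formulas to far ones.

Our reduction must write down the moments of a distribution on maximum cuts without knowing any of the cuts. It has three stages.

1. We encode a satisfying assignment randomly, so that any bounded part of the encoding has a distribution computable without the assignment. This is a zero-knowledge property, in the spirit of [KPT, GOS].
2. We adapt the reduction of [O1], so that the intended labeling satisfies almost all constraints *at every vertex*.
3. We apply the reduction of [KKMO] and add a small correction. The correction makes the intended cuts exactly optimal for (SD) and keeps their moments computable.

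The gadget and soundness argument of the second stage are due to [O1]. We need properties that are not stated there, so we include proofs.

## 2 Limits on the Performance Ratio of Any Rounding

The hard graphs come from the following games. Let $K=\mathbf F_2^\ell$. A *game over $K$* is a multiset of triples $(v,w,c)$, where $v,w$ are vertices and $c\in K$, that is invariant under exchanging $v$ and $w$. The number of triples that begin with $v$ is $\deg v\ge1$. A labeling $F$ of the vertices by elements of $K$ *satisfies* $(v,w,c)$ if $F(v)+F(w)=c$.

Suppose that a random labeling is associated with each satisfiable formula $\varphi$. We call it *$d$-public* if a deterministic polynomial-time algorithm, given only $\varphi$ and at most $d$ vertices, outputs the exact (rational) joint distribution of their labels. On unsatisfiable formulas the algorithm may output anything.

**Theorem 1.** For every $\delta>0$ and every $d$, there are a group $K$ and a polynomial-time map from formulas $\varphi$ to games over $K$ with these properties.

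(i) If $\varphi$ is far, then for any two labelings $F,F'$, at most a $\delta$ fraction of the triples $(v,w,c)$ have $F(v)+F'(w)=c$.

(ii) If $\varphi$ is satisfiable, there is a $d$-public random labeling that always satisfies, for every $v$, at least a $1-\delta$ fraction of the triples beginning with $v$.

The proof comes at the end of this section. We first use the theorem to build our graphs.

Fix a rational $\rho\in(-1,0)$ and a number $\lambda$ such that $1/\lambda$ is an integer at least $100$. Given a game, let $N$ be the set of pairs $(v,\sigma)$ with $\sigma\in\{\pm1\}^K$. Give $N$ the probability measure proportional to $\deg v$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product on $\mathbf R^N$. Put $\sigma^c(k)=\sigma(k+c)$, and define
$$(Wx)(v,\sigma)=E_{(v,w,c)}\,x(w,\sigma^c),\qquad (Tx)(v,\sigma)=E_{\sigma'}\,x(v,\sigma').$$
The first average is over the triples beginning with $v$. In the second, $\sigma'$ is obtained by negating each coordinate of $\sigma$ independently with probability $(1-\rho)/2$.

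The operators $W$ and $T$ are stochastic and self-adjoint, and they commute. The eigenvalues of $T$ are powers of $\rho$, so the smallest is $\rho$.

**Lemma 2** ([KKMO]). If $\delta$ is small enough in terms of $\rho$ and $\lambda$, and the game satisfies the conclusion of (i), then every $x\in\{\pm1\}^N$ has
$$\langle x,W^2Tx\rangle\ge1-\tfrac2\pi\arccos\rho-3\lambda.$$

**Proof.** For $g:\{\pm1\}^K\to[-1,1]$, put $\mathrm{Inf}_k(g)=\sum_{S\ni k,\,|S|\le j}\hat g(S)^2$. The Majority Is Stablest theorem, in its form for negative $\rho$ [MOO, KKMO], provides $j$ and $\iota>0$ depending only on $\rho,\lambda$ such that
$$\sum_S\rho^{|S|}\hat g(S)^2\ge1-\tfrac2\pi\arccos\rho-\lambda$$
whenever $\mathrm{Inf}_k(g)\le\iota$ for all $k$.

The average of the left side over the functions $g_v=(Wx)(v,\cdot)$ is $\langle x,W^2Tx\rangle$. So if the lemma fails, the vertices $v$ that have a coordinate $F(v)$ with $\mathrm{Inf}_{F(v)}(g_v)>\iota$ have measure at least $\lambda$. For such a $v$, convexity shows that at least an $\iota/2$ fraction of its triples have $\mathrm{Inf}_{F(v)+c}(x(w,\cdot))\ge\iota/2$.

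Each $w$ has at most $2j/\iota$ coordinates of influence at least $\iota/2$. Choose $F'(w)$ at random among them, or arbitrarily if there are none. The expected fraction of triples with $F(v)+F'(w)=c$ is at least $\lambda\iota^2/(4j)$. Any smaller $\delta$ gives a contradiction. ■

Fix such a $\delta$ with $\delta\le\lambda^2/2$, and take the game of Theorem 1. We introduce three kinds of variables.

- There is a *core* variable $x_i$ for each $i\in N$.
- For each $i=(v,\sigma)$ there is a block of $2\deg v$ *slack* variables. Their average is denoted $s_i$.
- Each core or slack variable $x_a$ has a *twin* $x_{a'}$.

When $\varphi$ is satisfiable, we define a random $\pm1$ assignment to these variables, called *honest*. Draw $F$ as in (ii), and set $x(v,\sigma)=\sigma(F(v))$. Then $Tx=\rho x$. Moreover $(x-Wx)_i=2j/\deg v$ for an integer $j$, and this number has absolute value at most $2\delta\le\lambda^2$. Hence $4j/\lambda^2$ is an even integer of absolute value at most $2\deg v$.

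Choose each block independently and uniformly among the sign vectors with sum $4j/\lambda^2$, and set $x_{a'}=-x_a$. Every honest assignment satisfies
$$(T-\rho I)x=0,\qquad x-Wx-\lambda^2s=0,\qquad x_a+x_{a'}=0.\tag{2}$$

For a quadratic form, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3.** In polynomial time one can construct a quadratic form $\Phi$ in these variables, and a polynomially bounded integer $Z\ge1/\lambda$, such that:

(a) $\Phi$ is positive semidefinite and vanishes whenever (2) holds;

(b) the coefficients of $Z\Phi$ are nonnegative integers;

(c) $\big\|\Phi-\langle x,W^2Tx\rangle-|\rho|\langle x,x\rangle\big\|_1\le36\lambda$.

**Proof.** Let $L=I-W^2$ and
$$M=(L+\lambda I)^{-1}=\sum_{j\ge0}(1+\lambda)^{-j-1}W^{2j}.$$
The operator $M$ is positive definite. Its absolute row sums are at most $1/\lambda$, so those of $LM=I-\lambda M$ are at most $2$. Put
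$$u=(I+W)(x-Wx-\lambda^2s),\qquad \Phi_0=\langle x,W^2(T-\rho I)x\rangle+|\rho|\langle u,Mu\rangle.$$
This form satisfies (a). Since $u=Lx-\lambda^2(I+W)s$ and $LML=L-\lambda LM$, we have
$$\Phi_0=\langle x,W^2Tx\rangle+|\rho|\langle x,x\rangle+|\rho|\,\mathcal E,$$
where
$$\mathcal E=-\lambda\langle x,LMx\rangle-2\lambda^2\langle x,LM(I+W)s\rangle+\lambda^4\langle s,M(I+W)^2s\rangle.$$
The inner product comes from a probability measure, and each $s_i$ is an average of variables. Therefore $\|\mathcal E\|_1\le2\lambda+8\lambda^2+4\lambda^3\le3\lambda$.

Next we make the denominators small. Let $e$ be the vector of the $2|N|$ linear forms $((T-\rho I)x)_i$ and $(\deg v)(x-Wx-\lambda^2s)_i$. Their coefficients are polynomially bounded and have a constant common denominator. We can compute a rational positive semidefinite matrix $B$ with $\Phi_0=e^TBe$; for the first term of $\Phi_0$, use the pseudoinverse of $T-\rho I$.

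Round the entries of $B$ symmetrically to multiples of $1/Z_0$, and add $2|N|/Z_0$ to the diagonal. The resulting matrix $B'$ is still positive semidefinite, so $\Phi_1=e^TB'e$ satisfies (a). A large enough polynomial $Z_0$ gives $\|\Phi_1-\Phi_0\|_1\le\lambda$.

Finally we remove the negative coefficients. The form $\langle x,W^2Tx\rangle+|\rho|\langle x,x\rangle$ has none, so those of $\Phi_1$ total at most $4\lambda$ in absolute value. For each term $-c\,x_ax_b$ of $\Phi_1$ with $c>0$ (necessarily $a\ne b$), add
$$\tfrac c2(x_a+x_{a'}+x_b+x_{b'})^2.$$
This cancels the term, preserves (a), and contributes only positive coefficients, of total $8c$. The resulting form $\Phi$ satisfies (c). A suitable constant multiple $Z$ of $Z_0$ gives (b). ■

Write
$$Z\Phi=\sum_{a<b}w_{ab}x_ax_b+\sum_a\gamma_ax_a^2,$$
and let $H$ be the graph with weights $w_{ab}$. Its total weight is at most $3Z$, and the cut $x$ has weight $Z(\Phi(\mathbf 1)-\Phi(x))/2$. Since $\Phi$ is positive semidefinite, $\gamma_a\ge1$ for every nonisolated $a$.

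To remove the weights, take a prime $p$ with $9Z^2<p\le18Z^2$. The graph $G$ has a *cloud* of $p^2$ vertices $(a,i,j)$, with $i,j\in\mathbf F_p$, for each vertex $a$ of $H$. For $a<b$, join $(a,i,j)$ to $(b,i',j')$ when
$$ii'+j+j'\in\{1,\dots,w_{ab}\}.$$
An *honest cut* of $G$ copies the value of $x_a$ in an honest assignment to the whole cloud of $a$. Let $z_0=p^3Z\Phi(\mathbf 1)/2$.

**Theorem 4.** We have $z^*(G)\le z_0$. If $\varphi$ is satisfiable, every honest cut has weight $z_0$, and so is a maximum cut.

**Proof.** The adjacency matrix between clouds $a$ and $b$ is a sum of $w_{ab}$ symmetric matrices, one for each value of $ii'+j+j'$. Each has $p$ ones in every row. Two distinct rows share one 1 if their values of $i$ differ, and none otherwise. Hence its square is $pI+J\otimes J-I\otimes J$, where $J$ is the $p\times p$ all-ones matrix. Its norm on vectors of mean zero is therefore at most $\sqrt p$.

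Let $X$ be a real vector on the vertices of $G$. Write its part on cloud $a$ as $X_a=\bar x_a\mathbf 1+X_a^\perp$, where $X_a^\perp$ has mean zero. With Euclidean norms,
$$\sum_{\{o,o'\}\in E(G)}X_oX_{o'}=p^3\sum_{a<b}w_{ab}\bar x_a\bar x_b+\Delta,\qquad |\Delta|\le\sqrt p\sum_{a<b}w_{ab}\|X_a^\perp\|\,\|X_b^\perp\|.\tag{3}$$
Since $\sum w_{ab}\le\sqrt p$, we get $|\Delta|\le p\sum_a\gamma_a\|X_a^\perp\|^2$. Thus
$$\sum_{\{o,o'\}\in E(G)}X_oX_{o'}+p\sum_a\gamma_a\|X_a\|^2\ \ge\ p^3Z\Phi(\bar x)\ \ge\ 0.$$
The left side vanishes at honest cuts. The bound (1) for this form is $p^3(\sum w_{ab}+\sum\gamma_a)/2=z_0$. ■

**Lemma 5.** If $\varphi$ is satisfiable, the moments of order at most $d$ of the random honest cut can be computed exactly from $\varphi$ in polynomial time.

**Proof.** Up to a known sign, each moment is the expectation of a product of at most $d$ distinct core and slack variables. Condition on $F$, which makes the blocks independent.

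In a block of size $m$, a product of $j$ distinct variables has conditional expectation $e_j/\binom mj$, where $e_j$ is the $j$th elementary symmetric function of the block. For $\pm1$ variables,
$$(j+1)e_{j+1}=e_1e_j-(m-j+1)e_{j-1}.$$
So $e_j$ is an explicit polynomial of degree $j$ in $e_1$. By (2), $e_1$ is an explicit linear form in the core variables.

The moment is therefore the expectation of an explicit polynomial of degree at most $d$ in the core variables. This polynomial has polynomially many monomials. Each depends on at most $d$ labels, and $F$ is $d$-public. ■

**Lemma 6.** If $\varphi$ is far, then
$$\frac{OPT(G)}{z_0}\le\frac{(\arccos\rho)/\pi+38\lambda}{(1-\rho)/2-18\lambda}.$$

**Proof.** By Lemma 3(c), $\Phi(\mathbf 1)\ge1-\rho-36\lambda$. Lemmas 2 and 3(c) give $OPT(H)\le Z((\arccos\rho)/\pi+37.5\lambda)$.

For a cut $X$ of $G$ we have $\|X_a^\perp\|\le p$, so $|\Delta|\le p^3$ in (3). The multilinear function $\sum w_{ab}(1-\bar x_a\bar x_b)/2$ is at most $OPT(H)$ when all $|\bar x_a|\le1$. Hence $OPT(G)\le p^3(OPT(H)+\frac12)$. Now use $1\le\lambda Z$. ■

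**Theorem 7.** For every $\epsilon>0$ and $d\ge2$ there is a deterministic polynomial-time algorithm that, given a formula, either correctly reports that it is unsatisfiable, or outputs a simple unweighted graph $G$ and rationals $y_S$, $|S|\le d$. In the second case, the matrix $Y$ with unit diagonal and off-diagonal entries $y_{\{i,j\}}$ is optimal for (SD), $z(Y)>0$, and:

(a) if the formula is satisfiable, the $y_S$ are the moments of a distribution on maximum cuts of $G$, so $OPT(G)=z(Y)$;

(b) if it is unsatisfiable, $OPT(G)\le(\alpha+\epsilon)z(Y)$.

**Proof.** The minimum defining $\alpha$ is attained in $(-1,0)$. Choose $\rho$ near the minimizer and $\lambda$ small, so that the bound in Lemma 6 is at most $\alpha+\epsilon$.

Apply Håstad's map, construct $G$, and run the algorithm of Lemma 5. Test in rational arithmetic whether $Y$ is feasible and $z(Y)=z_0$. By Theorem 4, a satisfiable formula passes this test and gives (a). So if the test fails, we report that the formula is unsatisfiable. If it passes, $Y$ is optimal by Theorem 4, and Lemma 6 gives (b). ■

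We can now prove the result announced in the introduction.

**Theorem 8.** Assume NP $\ne$ RP, and fix $d\ge2$ and $\alpha'>\alpha$. Consider inputs consisting of a simple unweighted graph $G$ with $z^*(G)=OPT(G)$, together with the (rational) moments of order at most $d$ of a distribution on its maximum cuts. No randomized polynomial-time procedure returns a cut of expected weight at least $\alpha'\,OPT(G)$ on all such inputs.

In particular, whichever valid constraints are added to (SD), no randomized polynomial-time rounding procedure has performance ratio above $\alpha$.

**Proof.** Suppose such a procedure exists. Choose $\epsilon\le(\alpha'-\alpha)/2$ with $\alpha+\epsilon$ rational. Given a formula, apply Theorem 7, and reject if the formula is reported unsatisfiable. Otherwise run the procedure for its allotted time, and accept if it returns a cut of weight above $(\alpha+\epsilon)z(Y)$.

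By (b), an unsatisfiable formula is never accepted. For a satisfiable formula, the weight is at most $z(Y)$ and has mean at least $(\alpha+2\epsilon)z(Y)$. So we accept with probability at least $\epsilon$, and NP = RP.

For the last assertion, take $d=2$, and negate the random cut with probability $1/2$ so that its first moments vanish. The matrix $Y=E[xx^T]$ is optimal for (SD) and satisfies every valid constraint. It is therefore optimal for every augmented program. ■

It remains to prove Theorem 1. From here on, notation starts afresh.

A *projection game* consists of a distribution on the edges $(u,v)$ of a bipartite graph, a label set $\Sigma_w$ for each vertex $w$, and a map $\pi:\Sigma_u\to\Sigma_v$ for each edge. Its *value* is the maximum, over labelings $L$, of the probability that $\pi(L(u))=L(v)$.

We use Rao's parallel repetition theorem [R]. For each $\gamma>0$ there is an $\omega<1$, independent of the label sets, such that the $j$-fold repetition of a projection game of value at most $1-\gamma$ has value at most $\omega^j$.

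**Lemma 9.** For every $\xi>0$ and every $D$, there is a polynomial-time map from formulas to projection games, with uniform edge distribution and label sets of bounded size, such that the following holds. A far formula gives value below $\xi$. A satisfiable formula gives a $D$-public random labeling that satisfies every edge.

**Proof.** Choose $R$ so that $R$-fold repetition takes value $1-10^{-5}$ below $\xi$, and put $m=DR$. It suffices to construct a game that has value at most $1-10^{-5}$ for far formulas, and an $m$-public labeling satisfying every edge for satisfiable ones.

Let $\mathbf F$ be a field of size $n+1$, with $n$ large in terms of $m$. The *grid* is $(\mathbf F\setminus\{0\})^2$, and a *line* is one of its rows or columns. An *$e$-polynomial* is an element of $\mathbf F[X,Y]$ of degree at most $e$ in each variable.

Identify a clause $c$ with the product of three factors, each of the form $x_j$ or $1-x_j$, that vanishes at exactly those 0/1 assignments that satisfy it. Introduce a name $p_j$ for each variable, and names $g_c,h_c$ for each clause. The five names of a clause are meant to denote polynomials with
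$$c(p_{j_1},p_{j_2},p_{j_3})=Xg_c+Yh_c.\tag{4}$$

A left vertex is a pair (clause, line). Its label consists of five univariate polynomials of degree at most $3m$ that satisfy (4) on the line. A right vertex is a pair (name, grid point), with label in $\mathbf F$. To choose an edge, choose a clause, one of its names, a line, and a point of the line. The projection is evaluation.

*Far formulas.* Suppose a labeling violates at most a $10^{-5}$ fraction of the edges. The right labels give each name a table on the grid. For at least 95% of the clauses, the line labels for each name and each direction differ from the table on at most a $0.002$ fraction of the grid. Fix such a clause and one of its names.

Call a line *good* if its label agrees with those of at least 90% of the lines crossing it. At least 96% of the rows are good, and likewise for the columns. By the Kővári-Sós-Turán theorem, for large $n$ there are $3m+1$ rows and $30m$ good columns that agree at all their crossings. Let $Q$ be the $3m$-polynomial that interpolates the labels of these rows. It also gives the labels of the $30m$ columns.

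A row whose label is not given by $Q$ disagrees with at least 90% of those columns. So at most $1/9$ of the rows are of this kind. Every good column therefore agrees with $Q$ at more than $3m$ points, and is given by $Q$. The same then follows for every good row.

Thus $Q$ matches the table on at least 95% of the grid. Distinct $3m$-polynomials agree on at most a $6m/n$ fraction, so $Q$ depends only on the name, and not on the clause. At least $0.8n>9m$ rows are good for all five names, so their polynomials satisfy (4) identically.

Evaluate (4) at the origin, and make variable $j$ true if its polynomial equals 1 there. This satisfies at least 95% of the clauses, so the formula is not far.

*Satisfiable formulas.* Let $a$ be a satisfying assignment. Choose the $p_j$ independently and uniformly among the $m$-polynomials with $p_j(0,0)=a_j$. For each clause, independently choose $(g_c,h_c)$ uniformly among the pairs of $3m$-polynomials that satisfy (4). Restricting these polynomials gives a labeling that satisfies every edge.

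The labels of any $m$ vertices are determined by the restrictions, to at most $m$ lines, of the polynomials of a set $\mathcal C$ of at most $m$ clauses. We claim that these restrictions have the same distribution for any two assignments $a,a'$ that satisfy $\mathcal C$.

Let $Z$ be the product of the factors $1-X/i$ or $1-Y/i$ that define the lines. It is an $m$-polynomial with $Z(0,0)=1$. Replace each $p_j$ by $p_j+(a_j'-a_j)Z$. For $c\in\mathcal C$, the left side of (4) changes by a $3m$-polynomial $Zr$ with $r(0,0)=0$. Split the monomials of $r$ to write $r=Xg'+Yh'$, and add $(Zg',Zh')$ to $(g_c,h_c)$. This is a measure-preserving bijection from the choices for $a$ to those for $a'$. It changes nothing on the lines, which proves the claim.

So the distribution can be computed by finding any assignment to the at most $3m$ variables of $\mathcal C$ that satisfies $\mathcal C$, and then enumerating a bounded number of choices. ■

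The next lemma is the latent alphabet gadget of [O1]. That paper states (a) for a uniformly random $v$, and (b) with the bound $7/8$. We need (a) for every $v$, and the same construction provides this.

**Lemma 10.** For every $\eta\in(0,1)$ there is an $r$ such that, for arbitrarily large $\ell$, the following exist: $\mathbf F_2$-spaces $K\subseteq V$ with $\dim K=\ell$, a map $C:V\to K$ with $C(v+c)=C(v)+c$ for all $c\in K$, and a rational distribution $\nu$ on $V$. They satisfy:

(a) $\Pr_{a\sim\nu}[C(v+a)\ne C(v)]\le\eta$ for every $v\in V$;

(b) $\Pr_{a\sim\nu}[Sa=0]\le\eta$ for every linear map $S$ on $V$ whose restriction to $K$ has rank at least $r$.

**Proof.** Let $q$ be a large power of 2. Put $K=\mathbf F_q^3$, $\theta=1/(q^2+q+1)$ and $Q(x)=(x_2x_3,x_1x_3,x_1x_2)$. Then $Q(x+s)=Q(x)+Q(s)+x\times s$, where $\times$ is the cross product. For each of the $1/\theta$ one-dimensional $\mathbf F_q$-subspaces $A$ of $K$, the set
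$$U_A=\{(s,Q(s)+w):s\in A,\ w\in A^\perp\}$$
is an $\mathbf F_2$-subspace of $K^2$ of size $q^3$. Let $\mathcal J$ be the disjoint union, over $A$, of the sets of $\mathbf F_2$-isomorphisms $J:K\to U_A$.

Start with $V_0=K$, with $C_0$ the identity and $\nu_0$ uniform. Given $V_n=K\oplus V_n'$, let $V_{n+1}=K^2\oplus(V_n')^{\mathcal J}$, with $K$ embedded as $\{0\}\times K$. Define
$$C_{n+1}\big(o,(v_J')_J\big)=y+Q(x),\qquad\text{where }(x,y)=o+\sum_JJ\big(C_n(0,v_J')\big).$$
This map commutes with translation by $K$. Let $\iota_J:V_n\to V_{n+1}$ send $(c,v')$ to the element with $Jc$ in $K^2$, $v'$ in slot $J$, and zero elsewhere. Let $\nu_{n+1}$ be the law of $\iota_J(a)$, for uniform $J$ and $a\sim\nu_n$. We take $n=\lceil\theta^{-1}\ln(1/\eta)\rceil$.

*Proof of (a).* We show by induction that, for every $v$, the change $C_n(v+a)-C_n(v)$ is nonzero with probability $(1-q^{-3})(1-\theta)^n$, and is then uniform on $K\setminus\{0\}$. This is clear for $n=0$.

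Adding $\iota_J(a)$ changes $(x,y)$ by the image under $J$ of a change of $C_n$. Given $J$, and given that this change is nonzero, its image is a uniform nonzero element $(s,Q(s)+w)$ of $U_A$. The value of $C_{n+1}$ then changes by $w+x\times s\in A^\perp$. Of the $q^3-1$ pairs $(s,w)$, exactly $q-1$ give zero, and $q$ give each nonzero element of $A^\perp$. Since $(q-1)/(q^3-1)=\theta$, averaging over $A$ completes the induction.

*Proof of (b).* Identify $z\in K$ with the functional $y\mapsto\mathrm{Tr}(z\cdot y)$. Call an $e$-dimensional $\mathbf F_2$-subspace $E$ of $K$ *generic* if its nonzero elements are pairwise nonproportional over $\mathbf F_q$, and if for every $\mathbf F_2$-linear $g:E\to K$, at most $3e$ nonzero $z\in E$ satisfy
$$(g(z)\cdot z)^2=z_1z_2z_3.\tag{5}$$
Claim 11 below shows that, for fixed $e$, almost all subspaces are generic as $q\to\infty$.

Write $a=\iota_{J_n}\cdots\iota_{J_1}(c)$, with $c$ uniform in $K$, and reveal $J_n,\dots,J_1$ in this order. Let $\Lambda_n$ be an $r$-dimensional space of functionals that factor through $S$, chosen so that restriction to $K$ is injective on it. Let $\Lambda_{j-1}$ be a maximal subspace of $\Lambda_j\circ\iota_{J_j}$ on which restriction to $K$ is injective. Put $r_j=\dim\Lambda_j$ and $E_j=\Lambda_j|_K$. Then $\Pr[Sa=0]\le E[2^{-r_0}]$.

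If $J_j$ maps onto $U_A$, then $r_{j-1}=\dim(\Lambda_j|_{U_A})$. Given $A$ and the earlier choices, $E_{j-1}$ is uniform among the subspaces of that dimension.

On $K^2$, the members of $\Lambda_j$ have the form $\mathrm{Tr}(g(z)\cdot x+z\cdot y)$, where $z\in E_j$ and $g$ is $\mathbf F_2$-linear. For $z\ne0$, this functional vanishes on $U_A$ exactly when $z\in A$ and
$$\mathrm{Tr}\big(t\,g(z)\cdot z+t^2z_1z_2z_3\big)=0\quad\text{for all }t\in\mathbf F_q.$$
Since $\mathrm{Tr}(u)=\mathrm{Tr}(u^2)$, the last condition is (5).

Let $h(e)=1+\frac12+\dots+\frac1e$, with $h(0)=0$. If $E_j$ is generic, the dimension drops by at most one, and it drops with probability at most $3r_j\theta$. The expected drop in $h$ is then at most $3\theta$. In any case the expected drop is at most $2^r\theta h(r)$. Hence, for fixed $r$ and large $q$,
$$E[h(r)-h(r_0)]\le3n\theta+(1+o(n))\,2^r\theta h(r)\le3\ln(1/\eta)+1.$$

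Fix $e_0$ with $2^{-e_0}\le\eta/2$, and choose $r$ with $h(r)-h(e_0)\ge\frac2\eta(3\ln(1/\eta)+1)$. Markov's inequality gives $\Pr[r_0<e_0]\le\eta/2$. Therefore $E[2^{-r_0}]\le\eta$. ■

**Claim 11** ([O1]). For fixed $e$, a uniformly random $e$-dimensional subspace of $K$ is generic with probability $1-o(1)$ as $q\to\infty$.

**Proof.** Take independent uniform $X_1,\dots,X_e\in K$, and put $z(s)=\sum s_iX_i$ for $s\in\mathbf F_2^e$. For distinct nonzero $s$, the vectors $z(s)$ are uniform and pairwise independent. So with probability $1-o(1)$ they are all nonzero and pairwise nonproportional.

Fix a set $T$ of $3e+1$ nonzero vectors $s$. Regard the coordinates $X_{ij}$ as indeterminates, and consider functions on $T$ with values in the field $\mathbf F_2(X)$. Let $\mathcal W$ be the span of the $3e$ functions $s_iz_j(s)$. It lies in the span of the products $s_is_j$.

Suppose $\mathcal W$ contained every product $s_is_js_k$, repetitions allowed. Then it would contain each $s_i$ and be closed under multiplication by each $s_i$. It would therefore contain every function on $T$, which is impossible because $\dim\mathcal W<|T|$.

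So there is a vector $(c_s)_{s\in T}$ of polynomials that is orthogonal to $\mathcal W$ but not to every $s_is_js_k$. The polynomial
$$\sum_sc_s^2\,z_1(s)z_2(s)z_3(s)=\sum_{i,j,k}\Big(\sum_sc_ss_is_js_k\Big)^2X_{i1}X_{j2}X_{k3}$$
is nonzero, because different triples $(i,j,k)$ give different patterns of odd exponents. It does not depend on $q$.

Now give the $X_{ij}$ values in $\mathbf F_q$, and suppose that some $g$ satisfies (5) at $z(s)$ for all $s\in T$. The polynomial then evaluates to $\big(\sum_sc_s\,g(z(s))\cdot z(s)\big)^2$. This is zero, since $g(z(s))\cdot z(s)=\sum_{i,j}g(X_i)_j\,s_iz_j(s)$. By the Schwartz-Zippel lemma this event has probability $O(1/q)$. Take a union bound over $T$. ■

We also need the expansion theorem of Khot, Minzer and Safra [KMS2], in the form given by Ellis, Kindler and Lifshitz [EKL, Theorem 1.6]. For $\mathbf F_2$-spaces $X$ and $K$, an *$s$-restriction* of $\mathrm{Hom}(X,K)$ is a translate of
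$$\{N:\ N|_{X_0}=0,\ \mathrm{im}\,N\subseteq K_0\},\qquad\text{where }\dim X_0+\mathrm{codim}\,K_0\le s.$$

**Theorem 12** ([KMS2, EKL]). For every $\zeta>0$ there are $s$ and $\gamma>0$, independent of $X$ and $K$, with the following property. Let $\mathcal H\subseteq\mathrm{Hom}(X,K)$ be nonempty, with density at most $\gamma$ in every $s$-restriction. Then $\Pr[P+N\in\mathcal H]\le\zeta$, for uniform $P\in\mathcal H$ and uniform $N$ of rank one.

**Proof of Theorem 1.** We may assume that $\delta<1$ is rational. Put $\eta=\delta/2$, take $r$ from Lemma 10, put $\zeta=\eta2^{-r}/4$, and take $s,\gamma$ from Theorem 12. Fix $K,V,C,\nu$ as in Lemma 10, with $2^{-\ell}\le\zeta/2$ and $2^{s-\ell}\le\gamma/2$. Let $k$ be large in terms of these objects only. Finally, apply Lemma 9 with $\xi=\eta/k$ and $D=2kd$.

*The equations.* We first apply Håstad's test [H]. Fix a base label in each $\Sigma_w$. A *query at $w$* is a function $\Sigma_w\to\mathbf F_2$ that vanishes at the base label; queries at different vertices are regarded as different. Each query $f$ gives three unknowns $[f]_1,[f]_2,[f]_3$.

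To draw an equation, choose an edge $(u,v)$ and uniform queries $f$ at $v$ and $g$ at $u$. Choose $\mu:\Sigma_u\to\mathbf F_2$ with independent values, each equal to 1 with probability $\xi$. Write $f\circ\pi+g+\mu=h+b$, where $h$ is a query at $u$ and $b\in\mathbf F_2$. The equation is
$$[f]_1+[g]_2+[h]_3=b.$$

If $\varphi$ is far, every assignment satisfies a random equation with probability below $3/4$. To recall why, extend the assignment to $\pm1$ tables $A_1,A_2,A_3$ on all functions, with $A_i(f+1)=-A_i(f)$. If the probability is $(1+\epsilon)/2$, then
$$\epsilon=E\sum_{|S|\text{ odd}}\hat A_1(\pi_2S)\hat A_2(S)\hat A_3(S)(1-2\xi)^{|S|},$$
where $\pi_2S$ is the set of labels with an odd number of preimages in $S$. By Cauchy-Schwarz and the bound $(1-2\xi)^{2|S|}\le1/(4\xi|S|)$,
$$4\xi\epsilon^2\le E\sum_S\hat A_1(\pi_2S)^2\hat A_2(S)^2/|S|.$$
Label each vertex by a random element of a set drawn from the squared Fourier coefficients, of $A_1$ on the right and of $A_2$ on the left. This satisfies an expected fraction at least $4\xi\epsilon^2$ of the edges, so $\epsilon<1/2$.

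*The game.* Let $U$ be a tuple of $k$ independent equations $(f_i,g_i,h_i,b_i)$. Let $X=\mathbf F_2^{1+2k}$, with coordinates $t,x_1,x_1',\dots,x_k,x_k'$. Write $P\in\mathrm{Hom}(X,V)$ as $P_0t+\sum_i(P_ix_i+P_i'x_i')$.

The *key* $\kappa(U,P)$ consists of a constant in $V$ and a list of $k$ formal sums of unknowns with coefficients in $V$. Terms with coefficient zero are dropped. The $i$th sum is
$$P_i[f_i]_1+P_i'[g_i]_2\ \text{ if }P_i\ne P_i',\qquad P_i[h_i]_3\ \text{ if }P_i=P_i'.$$
The constant is $P_0+\sum_{i:P_i=P_i'}b_iP_i$. No sum records all three queries of an equation. This will give the bound at every vertex in (ii).

The group $K$ acts freely on keys by addition to the constant. As vertices, take one representative from each orbit that occurs. Choose $U$, a uniform $P$, a uniform $l\in X^*$, and $a\sim\nu$. If
$$\kappa(U,P)=v+c_1\quad\text{and}\quad\kappa(U,P+al)=w+c_2,$$
output the triple $(v,w,c_1+c_2)$. The distribution is symmetric, and its probabilities have a polynomially bounded common denominator. So it defines a game of polynomial size.

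Extend each labeling to keys by $F(v+c)=F(v)+c$, and put $F_U(P)=F(\kappa(U,P))$. The triple is satisfied exactly when $F_U(P)=F_U(P+al)$.

*Proof of (ii).* Draw the labeling $L$ of Lemma 9. For each query $f$ at a vertex $w$, give its three unknowns the value $f(L(w))$. Adding up the constant and the $k$ sums gives each key a value $\mathrm{val}(\kappa)\in V$. Set $F(\kappa)=C(\mathrm{val}(\kappa))$. This respects the action of $K$. Each label depends on at most $2k$ labels of $L$, so $F$ is $d$-public.

Fix $L$. Equation $i$ fails exactly when $\mu_i(L(u_i))=1$. This event has probability $\xi$ and is independent of $(f_i,g_i)$. It is also independent of $h_i$, because $h_i$ is a uniform query at $u_i$ given the edge, $f_i$ and $\mu_i$. The constant of the key is uniform and independent of $U$ and of all the $P_i,P_i'$. Hence, conditioned on any value $\kappa$ of $\kappa(U,P)$, some equation fails with probability at most $k\xi=\eta$.

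Suppose no equation fails. Let $z\in X$ have $t=1$, with $x_i,x_i'$ equal to the values of $[f_i]_1,[g_i]_2$. Then $\mathrm{val}(\kappa(U,P))=Pz$ for all $P$. So the second key has value $\mathrm{val}(\kappa)$ or $\mathrm{val}(\kappa)+a$. Since $a$ is independent of $\kappa$, Lemma 10(a) shows that the triple is violated with conditional probability at most $\eta+\eta=\delta$. This holds for every $\kappa$, which proves (ii).

*Proof of (i).* We follow [O1]. The characters of $\mathrm{Hom}(X,V)$ are $P\mapsto(-1)^{\mathrm{tr}(SP)}$, with $S\in\mathrm{Hom}(V,X)$. The step $P\mapsto P+al$ has eigenvalue $\Pr[Sa=0]\ge0$ on this character. By Cauchy-Schwarz it therefore suffices to treat $F'=F$.

Suppose that $\varphi$ is far and that $F$ satisfies more than a $2\eta$ fraction of the triples. We derive a contradiction in three steps.

*Step 1: a large Fourier coefficient.* The indicators of the level sets of $F_U$ have total Fourier weight 1. By Lemma 10(b), the weight on those $S$ with $\mathrm{rank}(S|_K)<r$ is at least $\eta$ on average over $U$.

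If $a$ is instead uniform in $K$, the eigenvalue is $2^{-\mathrm{rank}(S|_K)}$. So $F_U(P+al)=F_U(P)$ then holds with probability at least $4\zeta$. The map $al$ is zero with probability at most $\zeta$, and otherwise it is uniform of rank one. Thus
$$\Pr[F_U(P+N)=F_U(P)]\ge3\zeta\tag{6}$$
for uniform $N\in\mathrm{Hom}(X,K)$ of rank one.

Call $(U,P)$ *dense* if the level set of $F_U$ containing $P$ has density above $\gamma$ in some $s$-restriction of $P+\mathrm{Hom}(X,K)$ that contains $P$. Within each coset of $\mathrm{Hom}(X,K)$, Theorem 12 applies to the nondense points of each level set. So the probability in (6) is at most $\zeta+2\Pr[\text{dense}]$. Hence $\Pr[\text{dense}]\ge\zeta$.

Take a dense pair and its restriction, given by $X_0$ and $K_0$. Expand the indicator of the level set in the characters $\chi$ of $K$. At most a $\gamma/2$ fraction of these are trivial on $K_0$. So for some $\chi$ nontrivial on $K_0$, the mean of $\chi\circ F_U$ on the restriction has absolute value at least $\gamma/2$. This mean is a sum of at most $2^{s\ell}$ Fourier coefficients of the function $N\mapsto\chi(F_U(P+N))$ on $\mathrm{Hom}(X,K_0)$. Hence some $S\in\mathrm{Hom}(K_0,X)$ has
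$$\big|E_N\,\chi(F_U(P+N))(-1)^{\mathrm{tr}(SN)}\big|\ge\gamma2^{-s\ell-1}.\tag{7}$$

Fix the most frequent pair $(K_0,\chi)$; the number of possible pairs depends only on $\ell$. Choose $c\in K_0$ with $\chi(c)=-1$, and put
$$\psi_{U,P}(l)=\chi(F_U(P+cl)),\qquad l\in X^*.$$
Replacing $N$ by $N+cl$ and averaging over $l$ shows that the left side of (7) is at most $E_N|\hat\psi_{U,P+N}(Sc)|$. Since $P+N$ is uniform,
$$E_{U,P}\max_{z\in X}|\hat\psi_{U,P}(z)|\ge\tau,\tag{8}$$
where $\tau>0$ does not depend on $k$, $\xi$, $D$ or $\varphi$.

Let $z(U,P)$ attain the maximum. Since $\psi_{U,P}(l+t)=-\psi_{U,P}(l)$, its $t$-coordinate is 1. It therefore specifies a solution $(x_i,x_i',x_i+x_i'+b_i)$ of each equation in $U$.

*Step 2: two provers who often agree.* Let $\beta=k^{-2/3}$. Form $O$ from $U$ by replacing each equation, independently with probability $\beta$, by one of its three unknowns, chosen uniformly. Let $X_O$ have the coordinate $t$, two coordinates for each retained equation, and one for each replaced equation. Let $\Pi:X\to X_O$ copy $t$ and the retained coordinates, and give a replaced equation the bit $x_i$, $x_i'$ or $x_i+x_i'+b_it$, according to the unknown chosen.

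For $\tilde P\in\mathrm{Hom}(X_O,V)$, the key $\kappa(U,\tilde P\Pi)$ depends only on $(O,\tilde P)$. Indeed, a replaced equation contributes its chosen unknown with the corresponding coefficient of $\tilde P$, and in the third case the two terms involving $b_i$ cancel. So the function $\tilde\psi(\tilde l)=\psi_{U,\tilde P\Pi}(\tilde l\Pi)$ on $X_O^*$ also depends only on $(O,\tilde P)$.

Choose $\tilde P$ and $\tilde l$ uniformly, and put $(P,l)=(\tilde P\Pi,\tilde l\Pi)$. Given $U$, the $t$-coefficient of $(P,l)$ is uniform and independent of the other coefficients. These form $k$ independent pairs. Each pair lies in a set of size $4|V|^2$, and is uniform unless its equation was replaced. The chi-squared divergence of $(P,l)$ from uniform is therefore at most
$$(1+4|V|^2\beta^2)^k-1,$$
which tends to 0 as $k\to\infty$.

With $z=z(U,P)$, the left side of (8) is the mean, for uniform $(P,l)$, of the bounded function
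$$\mathrm{sign}\big(\hat\psi_{U,P}(z)\big)\,\psi_{U,P}(l)\,(-1)^{l(z)}.$$
For large $k$, its mean under the new distribution is at least $\tau/2$. Averaging over $\tilde l$ first shows that the Fourier coefficient of $\tilde\psi$ at $\Pi z$ has expected absolute value at least $\tau/2$.

Let the first prover see $(U,P)$ and answer $z$. Let the second see $(O,\tilde P)$ and draw $\tilde z$ according to the squared Fourier coefficients of $\tilde\psi$. Then
$$\Pr[\tilde z=\Pi z]\ge\tau^2/4.\tag{9}$$

*Step 3: they cannot agree so often.* Consider the projection game in which one prover solves a random equation and the other assigns a value to a random unknown of it. Since $\varphi$ is far, its value is at most $11/12$. Its $j$-fold repetition has value at most $\omega^j$, for an absolute constant $\omega<1$.

Let $I$ be the set of indices of replaced equations whose coefficient in $\tilde P$ is zero. Each index lies in $I$ independently with probability $\beta/|V|$. Condition on $I$, on the $t$-coefficient of $\tilde P$, and on all choices at indices outside $I$. This fixes all coefficients of both $\tilde P$ and $P$.

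At the indices in $I$, the equations and chosen unknowns are still independent questions of the game just described, and each prover sees only its own questions. If $\tilde z=\Pi z$, the provers win all these copies. Therefore
$$\Pr[\tilde z=\Pi z]\le E\big[\omega^{|I|}\big]=\big(1-(1-\omega)\beta/|V|\big)^k.$$
Since $\beta k\to\infty$, this contradicts (9) for large $k$. The required size of $k$ does not depend on $\xi$, $D$ or $\varphi$, as was assumed when the parameters were chosen. ■

Our proof handles moments of each fixed order. We expect, but have not proved, that much higher moments are no more useful.

**Conjecture 13.** For each $\alpha'>\alpha$ there is a $c>0$ such that Theorem 8 remains true when the procedure has oracle access to all moments of order at most $n^c$, where $n$ is the number of vertices.

## 3 Acknowledgments

The use of an average of maximum cuts to defeat every valid constraint comes from [K], where the general form of the argument is credited to Feige.

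The construction in Lemma 10, Claim 11, the use of keys, and the plan of the proof of Theorem 1(i) are from [O1]. The sparse projections and shared advice in that proof go back to [KS, KMS1]. Lemma 9 combines masking by random polynomials, as in [BGW], with a row-and-column test of the kind studied in [PS].

## References

[AS] N. Alon and B. Sudakov, "Bipartite Subgraphs and the Smallest Eigenvalue," *Combinatorics, Probability and Computing* 9 (2000), 1-12.

[ASZ] N. Alon, B. Sudakov, and U. Zwick, "Constructing Worst Case Instances for Semidefinite Programming Based Approximation Algorithms," *Proc. 12th SODA* (2001), 92-100.

[B] A. Bhardwaj, "The Complexity of Recognizing SDP Exactness for the Maximum Cut Problem," arXiv:2609.03508, 2026.

[BGW] M. Ben-Or, S. Goldwasser, and A. Wigderson, "Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation," *Proc. 20th STOC* (1988).

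[BKS] B. Barak, J. Kelner, and D. Steurer, "Rounding Sum-of-Squares Relaxations," *Proc. 46th STOC* (2014), 31-40.

[EKL] D. Ellis, G. Kindler, and N. Lifshitz, "An Analogue of Bonami's Lemma for Functions on Spaces of Linear Maps, and 2-2 Games," arXiv:2209.04243.

[FS] U. Feige and G. Schechtman, "On the Optimality of the Random Hyperplane Rounding Technique for MAX CUT," *Random Structures and Algorithms* 20 (2002), 403-440.

[GOS] T. Gur, J. O'Connor, and N. Spooner, "A Zero-Knowledge PCP Theorem," arXiv:2411.07972, 2024.

[GW] M. X. Goemans and D. P. Williamson, "Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming," *Journal of the ACM* 42 (1995), 1115-1145.

[H] J. Håstad, "Some Optimal Inapproximability Results," *Journal of the ACM* 48 (2001), 798-859.

[K] H. Karloff, "How Good is the Goemans-Williamson MAX CUT Algorithm?" *Proc. 28th STOC* (1996); *SIAM Journal on Computing* 29 (1999), 336-350.

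[KKMO] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?" *SIAM Journal on Computing* 37 (2007), 319-357.

[KMS1] S. Khot, D. Minzer, and M. Safra, "On Independent Sets, 2-to-2 Games, and Grassmann Graphs," *Proc. 49th STOC* (2017).

[KMS2] S. Khot, D. Minzer, and M. Safra, "Pseudorandom Sets in Grassmann Graph Have Near-Perfect Expansion," *Annals of Mathematics* 198 (2023), 1-92.

[KPT] J. Kilian, E. Petrank, and G. Tardos, "Probabilistically Checkable Proofs with Zero Knowledge," *Proc. 29th STOC* (1997).

[KS] S. Khot and M. Safra, "A Two-Prover One-Round Game with Strong Soundness," *Theory of Computing* 9 (2013), 863-887.

[MOO] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise Stability of Functions with Low Influences: Invariance and Optimality," *Annals of Mathematics* 171 (2010), 295-341.

[O1] OpenAI, "The Unique Games Theorem," preprint, September 2026, github.com/openai/math.

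[O2] OpenAI, "A Direct Proof of Optimal Max-Cut Hardness," preprint, September 2026, github.com/openai/math.

[PS] A. Polishchuk and D. A. Spielman, "Nearly-Linear Size Holographic Proofs," *Proc. 26th STOC* (1994).

[R] A. Rao, "Parallel Repetition in Projection Games and a Concentration Bound," *SIAM Journal on Computing* 40 (2011), 1871-1891.
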